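\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\eop}{\hfill\rule{6pt}{6pt}\medskip}
\begin{document}

\begin{center}
{\bf\large A short proof of the Chernoff--Savage theorem\\ for residuals from $k$ independent GARCH models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\renewcommand{\abstractname}{{}}
\begin{abstract}
\noindent{\bf Abstract.}
We give a short proof of the asymptotic normality, under fixed alternatives and for unbounded scores, of the $k$-sample linear rank statistics of GARCH residuals studied by Chandra (2008). A counting inequality reduces the problem to the residual distribution functions at one point at a time, and dominated convergence completes the argument. No theorem on empirical processes or rank statistics is used. The original statement needs two corrections, both shown here to be necessary. First, the dispersion matrix is singular. Second, a tail condition is required when the exponent $\delta$ in the growth condition on the scores is at most $1/8$; ours is weaker than the one used in the original proof. For $\delta>1/8$, which includes the Wilcoxon, Van der Waerden, Mood and Klotz scores, the original assumptions suffice.
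\end{abstract}

\section{Introduction}

The GARCH models of Engle (1982) and Bollerslev (1986) describe a financial return as the product of a predictable volatility and an independent error. Questions about the error distribution have to be answered from residuals, and estimating the volatility changes their empirical distribution function at first order. This effect was computed by Berkes and Horv\'ath (2003); see also Koul and Ling (2006).

For observable data, Chernoff and Savage (1958) proved that two-sample linear rank statistics are asymptotically normal under fixed alternatives, and Puri (1964) treated $k$ samples. Other proofs are based on weak convergence in weighted metrics (Pyke and Shorack (1968)), a variance inequality (H\'ajek (1968)), differentiable functionals (Akritas (1984)) and partial integration (Denker and R\"osler (1985)).

For residuals, Chandra and Taniguchi (2003) considered two ARCH samples, and Chandra (2008) considered $k$ GARCH samples. The latter proof inserts the Berkes--Horv\'ath expansion into the Chernoff--Savage decomposition and examines twelve remainder terms, referring to Puri (1964) for some of them. The difficulty lies in the tails: a uniform expansion of the residual process cannot simply be integrated against the derivative of an unbounded score. In later related work, Andreou and Werker (2015) obtain null distributions of residual rank tests, while Andrews (2012) and Liu and Mukherjee (2020) study rank estimators with bounded scores.

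The aim of this paper is a proof in which the score function is never expanded. Following Pyke and Shorack (1968) and Denker and R\"osler (1985), we integrate by parts, so that the statistic becomes the integral of a rank process. A counting inequality compares this process, at a level $u$, with a residual distribution function at an arbitrary point $y$. We use the inequality twice. Taking $y$ to be the population $u$-quantile gives an integrable bound. Moving $y$ by one Newton step towards the sample quantile gives the linear approximation. Besides textbook probability, we need only three standard facts about GARCH estimation, stated in Section 5.

Section 2 defines the statistics. Section 3 states the theorem and compares it with Theorem 1 of Chandra (2008). Section 4 gives two examples showing that the threshold $1/8$ is sharp. The proof is in Section 5 and does not depend on Section 4.

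\section{Linear rank statistics of $k$ GARCH residual samples}

For $1\le j\le k$, we observe $X_{j,1},\ldots,X_{j,n_j}$ from the strictly stationary, non-anticipative solution of
\begin{equation}\label{model}
X_{j,t}=\sigma_{j,t}\varepsilon_{j,t},\qquad
\sigma_{j,t}^2=\omega_{0j}+\sum_{i=1}^{p_j}\alpha_{0j}^iX_{j,t-i}^2
+\sum_{i=1}^{q_j}\beta_{0j}^i\sigma_{j,t-i}^2 .
\end{equation}
The $k$ error sequences are independent. The $j$th is i.i.d.\ with distribution function $F_j$, density $f_j$ and $E\varepsilon_{j,t}^2=1$. The vector $\theta_{0j}$ of coefficients belongs to a compact set $\Theta_j\subset(0,\infty)\times[0,\infty)^{p_j+q_j}$.

Let $\tilde\sigma_{j,t}^2(\theta)$ be computed from the recursion in (\ref{model}) with parameter $\theta$, all squared initial values being set to $\omega$, or all to $X_{j,1}^2$. The quasi-maximum likelihood (QML) estimator and the residuals are
\[
\hat\theta_j=\arg\min_{\theta\in\Theta_j}\sum_{t=1}^{n_j}
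\Bigl\{\log\tilde\sigma_{j,t}^2(\theta)+\frac{X_{j,t}^2}{\tilde\sigma_{j,t}^2(\theta)}\Bigr\},
\qquad
\hat\varepsilon_{j,t}=\frac{X_{j,t}}{\tilde\sigma_{j,t}(\hat\theta_j)} .
\]
Put $N=\sum_jn_j$, $\lambda_{jN}=n_j/N$ and $\lambda_N=(\lambda_{jN})_{j\le k}$, and assume $\lambda_{jN}\ge\lambda_0>0$. With $\hat F_j$ the empirical distribution function of the $j$th sample of residuals, write
\[
H_N=\sum_j\lambda_{jN}F_j,\qquad h_N=\sum_j\lambda_{jN}f_j,\qquad
\hat H_N=\sum_j\lambda_{jN}\hat F_j .
\]
Let $R_{j,t}$ be the rank of $\hat\varepsilon_{j,t}$ among all $N$ residuals, ties being broken in any way. Given a score function $J$ on $(0,1)$, tests of $H_0:F_1=\cdots=F_k$ are based on
\[
\hat T_{jN}=\frac1{n_j}\sum_{t=1}^{n_j}J\Bigl(\frac{R_{j,t}}{N+1}\Bigr),\qquad
\mu_{jN}=\int J(H_N)\,dF_j,\qquad s_N=(\hat T_{jN}-\mu_{jN})_{j\le k}.
\]
Since every rank occurs once, the combination
\begin{equation}\label{constraint}
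\lambda_N^Ts_N=\frac1N\sum_{i=1}^NJ\Bigl(\frac i{N+1}\Bigr)-\int_0^1J(u)\,du
\end{equation}
is not random.

Throughout, $w(u)=u(1-u)$, $I(\cdot)$ is an indicator, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The letter $K$ stands for positive constants that do not depend on $N,t,u$ or $x$.

\section{Asymptotic normality of $\hat T_{jN}$}

We first recall the assumptions of Chandra (2008), which are made for every $j$.

\medskip\noindent{\bf Assumption 1}
\begin{itemize}
\item[(A.1)] $J$ is continuously differentiable and not constant.
\item[(A.2)] $|J|\le Kw^{\delta-1/2}$ and $|J'|\le Kw^{\delta-3/2}$ for some $\delta>0$.
\item[(A.3)] $xf_j(x)$ and $xf_j'(x)$ are bounded, continuous and integrable.
\item[(A.4)] $xf_j(x)\le KF_j(x)$ for $x>0$.
\end{itemize}

\noindent{\bf Assumption 2}
\begin{itemize}
\item[(B.1)] $\theta_{0j}$ is an interior point of $\Theta_j$.
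\item[(B.2)] The top Lyapunov exponent of (\ref{model}) is negative, and $\sum_i\beta^i<1$ on $\Theta_j$.
\item[(B.3)] $\varepsilon_{j,t}^2$ is non-degenerate, with mean one.
\item[(B.4)] $E\varepsilon_{j,t}^4<\infty$.
\item[(B.5)] If $q_j>0$, then $\sum_i\alpha_{0j}^iz^i$ and $1-\sum_i\beta_{0j}^iz^i$ are coprime, $\sum_i\alpha_{0j}^i\ne0$, and $\alpha_{0j}^{p_j}+\beta_{0j}^{q_j}\ne0$.
\end{itemize}

In place of Assumption 1, our proof uses the following condition.

\medskip\noindent{\bf Condition C.} The $f_j$ are continuous almost everywhere, $J$ is locally absolutely continuous, and for some $a\in(0,\frac12]$,
\begin{itemize}
\item[(C.1)] $\int_0^1w(u)^a|J'(u)|\,du<\infty$,
\item[(C.2)] $|x|f_j(x)\le Kw(H_N(x))^a$ for all $x$ and $j$.
\end{itemize}

\noindent{\bf Proposition 1.} {\it Under (A.1)--(A.3), Condition C holds in each of the following cases.
\begin{itemize}
\item[(a)] The errors have a finite absolute moment of some order $r\ge2$ with $r>1/(2\delta)$. Under (B.4), this is so whenever $\delta>1/8$.
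\item[(b)] $\delta>0$ is arbitrary and $|x|f_j(x)\le Kw(H_N(x))$ for all $x$ and $j$.
\end{itemize}}

The Wilcoxon, Van der Waerden, Mood and Klotz scores satisfy (A.2) for every $\delta<1/2$, so they fall under (a). The inequality in (b) is used in the original proof, from its display (26) onwards. It is presented there as a consequence of (A.2) and (A.3), but it fails for normal errors. Case (a) covers normal errors for every $\delta>0$.

To state the theorem, define, with $0/0=0$,
\begin{align*}
\zeta_i(x,z)&=I(z\le x)-F_i(x)+\tfrac12xf_i(x)(z^2-1),\qquad
c_{ijN}(x)=\frac{f_j(x)}{h_N(x)}-\frac{I(i=j)}{\lambda_{jN}},\\
\psi_{ijN}(z)&=\int\zeta_i(x,z)\,c_{ijN}(x)\,J'(H_N(x))\,dH_N(x).
\end{align*}
Let $\psi_{iN}=(\psi_{ijN})_{j\le k}$ and
\[
\Sigma_N=\sum_{i=1}^k\lambda_{iN}\,\mathrm{Cov}\{\psi_{iN}(\varepsilon_{i,1})\}.
\]

\noindent{\bf Theorem 1.} {\it Let Assumption 2 and Condition C hold; in particular, it is enough that Assumptions 1 and 2 hold with $\delta>1/8$. Then $\Sigma_N$ is bounded and, as $N\to\infty$,
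\begin{equation}\label{main}
N^{1/2}s_N=N^{-1/2}\sum_{i=1}^k\sum_{t=1}^{n_i}\psi_{iN}(\varepsilon_{i,t})+o_p(1).
\end{equation}
Along any subsequence on which $\lambda_N$ converges, $\Sigma_N$ has a limit $\Sigma$ and $N^{1/2}s_N\stackrel d\to\mathcal N(0,\Sigma)$. Whether or not $\lambda_N$ converges,
\begin{equation}\label{standardized}
N^{1/2}(A\Sigma_NA^T)^{-1/2}As_N\stackrel d\longrightarrow\mathcal N(0,I_l)
\end{equation}
for every $l\times k$ matrix $A$ such that the eigenvalues of $A\Sigma_NA^T$ stay away from zero.}

\medskip\noindent{\bf Remark 1.} Chandra (2008) asserts (\ref{standardized}) with $A=I_k$. This is impossible for any choice of non-random positive definite matrices $\Sigma_N$. Indeed, by (\ref{constraint}), the projection of $N^{1/2}\Sigma_N^{-1/2}s_N$ on the unit vector in the direction $\Sigma_N^{1/2}\lambda_N$ is non-random, and these unit vectors have a convergent subsequence. The correct version is (\ref{standardized}) with $A=(I_{k-1},0)$, which deletes the redundant coordinate.

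The sum in (\ref{main}) is the linear term in display (11) of that paper, with the estimation effect evaluated by (\ref{euler}) below. Our $\Sigma_N$ is its exact covariance matrix. It replaces the entries (15)--(16) printed there; for instance, (16) omits the covariances between estimation terms. Note that $\Sigma_N$ does not depend on the GARCH parameters.

\medskip\noindent{\bf Remark 2.} Under $H_0$, with common distribution $F$ and density $f$, we have $\psi_{ijN}=\{I(i=j)/\lambda_{jN}-1\}\xi$, where
\[
\xi(z)=J(F(z))-\int_0^1J(u)\,du-\frac{z^2-1}2\int xf(x)J'(F(x))\,dF(x).
\]
Put $v^2=E\xi(\varepsilon_{1,1})^2$. Then $\Sigma_N=v^2\{\mathrm{diag}(1/\lambda_{jN})-\mathbf 1\mathbf 1^T\}$. If $v>0$, it follows that $v^{-2}\sum_jn_j(\hat T_{jN}-\mu_{jN})^2$ tends in law to $\chi^2(k-1)$. For the Klotz score $J=(\Phi^{-1})^2$ and $F=\Phi$, however, $\xi=0$. Thus the non-degeneracy needed in (\ref{standardized}) does not follow from the other assumptions.

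\section{Examples on the role of the tail condition}

This section shows that Assumptions 1 and 2 alone are insufficient when $\delta\le1/8$. Take $k=2$, $n_1=n_2=n$, $p_j=q_j=0$ and $\omega_{0j}=1$. Let $J$ be nondecreasing and continuously differentiable, zero on $(0,\frac34]$, and equal to $(1-u)^{\delta-1/2}$ near $1$. Fix a smooth density $\phi$ supported in $(0,1)$, and put
\[
\ell_m=2^{-3m/2},\qquad \pi_m=m^{-3/2}2^{-4m}.
\]
For $j=1,2$, let $f_j$ be a smooth even density with unit variance such that
\[
f_j(x)=\sum_{m\ge2}\frac{\pi_m}{\ell_m}\,\phi\Bigl(\frac{x-2^m}{\ell_m}-j+1\Bigr),\qquad x\ge2 .
\]
Such densities exist because the bumps and their reflections contribute less than $0.1$ to the mass and to the variance. The $m$th bump of $f_1$ lies in $(2^m,2^m+\ell_m)$, and that of $f_2$ in $(2^m+\ell_m,2^m+2\ell_m)$. On these bumps $|xf_j|+|xf_j'|\le Km^{-3/2}$. Also $\sum\ell_m<\infty$, $\sum2^{4m}\pi_m<\infty$ and $F_j(0)=\frac12$. Hence Assumptions 1 and 2 hold.

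\medskip\noindent{\bf Example 1.} {\it If $\delta<1/8$, then $\Sigma_N$ is finite and constant, but $N^{1/2}s_N$ is not tight.}

Here $c_{ijN}h_N=\pm f_{3-i}$, and $f_1f_2$ vanishes outside $[-2,2]$. So the last term of $\zeta_i$ contributes a finite multiple of $z^2-1$ to $\psi_{ijN}$. The remaining part is square integrable because $\int w^{1/2}|J'|<\infty$. Thus $\Sigma_N$ is finite.

Let $n=2^{5m}$ and $m\to\infty$. With probability tending to one, the residuals are ordered like the numbers $\varrho\varepsilon_{1,t}$ and $\varepsilon_{2,t}$, where $\varrho^2=\sum_t\varepsilon_{2,t}^2/\sum_t\varepsilon_{1,t}^2$. Since $n\pi_m\to\infty$, Chebyshev's inequality shows that the following also hold with probability tending to one: fewer than $3N/4$ errors are negative; at most $2N\pi_m$ errors exceed $2^m$; and each sample has at least $n\pi_m/2$ errors in its $m$th bump.

By the central limit theorem, the probability that $\varrho\ge1+2n^{-1/2}$ has a positive limit. Suppose that all these events occur, and multiply the first sample by $\varrho$. Its negative errors keep the score zero, and none of its positive errors loses rank. Each error in its $m$th bump moves past $2^m+2\ell_m$, and so gains at least $n\pi_m/2$ places, in a range where $J'\ge\pi_m^{\delta-3/2}/K$. If $T_{1N}$ is the statistic computed from the true errors, then
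\[
n^{1/2}(\hat T_{1N}-T_{1N})\ge n^{1/2}\pi_m^{\delta+1/2}/K
=2^{m(1/2-4\delta)}m^{-3\delta/2-3/4}/K\to\infty .
\]
On the other hand, $E|T_{1N}-\mu_{1N}|\le KN^{-1/2}\int w^{1/2}|J'|$. This follows from Lemma 1 below, applied to the true errors: use (\ref{crude}) when $w(u)<1/N$, and (\ref{count}) with $y=H_N^{-1}(u)$ otherwise. The claim is proved.

\medskip\noindent{\bf Example 2.} {\it If $\delta=1/8$ and both samples have density $f_1$, then $\Sigma_N$ does not exist.}

Indeed, the following integral enters both our matrix and that of Chandra (2008):
\[
\int xf_1(x)^2J'(F_1(x))\,dx\ge\frac1K\sum_{m\ge m_0}2^m\frac{\pi_m^2}{\ell_m}\pi_m^{-11/8}
=\frac1K\sum_{m\ge m_0}m^{-15/16}=\infty .
\]

\section{Proof and auxiliary lemmas}

We prove three lemmas, then Theorem 1, and finally Proposition 1. Let
\[
\hat G_j(u)=\frac1{n_j}\sum_{t=1}^{n_j}I\Bigl(\frac{R_{j,t}}{N+1}\le u\Bigr),\qquad
G_j(u)=F_j(H_N^{-1}(u)),\qquad 0<u<1 .
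\]
Thus $G_j$ is the distribution function of $H_N(\varepsilon_{j,1})$, and $\sum_j\lambda_{jN}G_j(u)=u$. The first lemma is deterministic. Its last formula is the representation of Pyke and Shorack (1968).

\medskip\noindent{\bf Lemma 1.} {\it For all $u\in(0,1)$ and all real $y$,
\begin{align}
|\hat G_j(u)-G_j(u)|&\le4w(u)/\lambda_0,\label{crude}\\
|\hat G_j(u)-\hat F_j(y)|&\le\{|\hat H_N(y)-u|+N^{-1}\}/\lambda_0 .\label{count}
\end{align}
If $\int w|J'|<\infty$, then
\begin{equation}\label{parts}
\hat T_{jN}-\mu_{jN}=-\int_0^1\{\hat G_j(u)-G_j(u)\}J'(u)\,du .
\end{equation}}

\noindent{\bf Proof.} Both $G=\hat G_j$ and $G=G_j$ satisfy $G(u)\le2u/\lambda_0$ and $1-G(u)\le2(1-u)/\lambda_0$. This gives (\ref{crude}). It also justifies Fubini's theorem in
\[
\int J\,dG=J(\tfrac12)+\int_0^1\{I(u>\tfrac12)-G(u)\}J'(u)\,du,
\]
and (\ref{parts}) follows by subtraction. Finally, $n_j\hat G_j(u)$ counts the members of sample $j$ among the $\lfloor(N+1)u\rfloor$ smallest residuals, and $n_j\hat F_j(y)$ counts them among the $N\hat H_N(y)$ smallest. The counts differ by at most $|\lfloor(N+1)u\rfloor-N\hat H_N(y)|\le N|\hat H_N(y)-u|+1$.\eop

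From here to the end of the proof of Theorem 1, its hypotheses are in force. Consider one sample and drop the index $j$. Let $\sigma_t^2(\theta)$ be the stationary solution of the volatility recursion with parameter $\theta$, driven by $\{X_t\}$. It is \emph{predictable}, that is, a function of $\varepsilon_s$, $s<t$. Let $g_t$ be the gradient of $\log\sigma_t(\theta)$ at $\theta_0$. Under Assumption 2, Francq and Zako\"ian (2004, Theorems 2.1 and 2.2 and their proofs) establish the following.
\begin{itemize}
\item[(F.1)] $\sup_\Theta|\tilde\sigma_t^2(\theta)-\sigma_t^2(\theta)|\le C\rho^t$ for a finite random variable $C$ and a constant $\rho\in(0,1)$.
\item[(F.2)] The first and second derivatives of $\sigma_t^2(\theta)$, divided by $\sigma_t^2(\theta)$, have suprema over some ball about $\theta_0$ with finite eighth moments.
\item[(F.3)] $U=Eg_tg_t^T$ is invertible, and
$n^{1/2}(\hat\theta-\theta_0)=\frac12n^{-1/2}\sum_tU^{-1}g_t(\varepsilon_t^2-1)+o_p(1)$.
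\end{itemize}

We draw two consequences. Put $V=N^{1/2}(\hat\theta-\theta_0)$, which is $O_p(1)$, and $\tau=Eg_t$. The first consequence rests on a known homogeneity argument (see, e.g., Francq and Zako\"ian (2013)). Since $\sigma_t^2(\theta)$ is linear in $(\omega,\alpha)$ for fixed $\beta$, the vector $\bar\theta=2(\omega_0,\alpha_0^1,\ldots,\alpha_0^p,0,\ldots,0)^T$ satisfies $\bar\theta^Tg_t=1$. Hence $U\bar\theta=\tau$ and $\tau^TU^{-1}g_t=1$, so that
\begin{equation}\label{euler}
\tau^TV=\frac{N^{1/2}}{2n}\sum_{t=1}^n(\varepsilon_t^2-1)+o_p(1).
\end{equation}

For the second, write $\hat\varepsilon_t=\varepsilon_te^{-r_t}$, where $r_t=\log\{\tilde\sigma_t(\hat\theta)/\sigma_t(\theta_0)\}$. Let $\Omega_M$ be the event that $|V|\le M$ and $C\le M\min_\Theta\omega$ in all $k$ samples. Then $\liminf_NP(\Omega_M)\to1$ as $M\to\infty$. Let $D_t$ be the supremum of the norm of the Hessian of $\log\sigma_t(\theta)$ over the ball in (F.2), so that $\|D_t\|_4<\infty$. By (F.1) and Taylor's formula, for large $N$,
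\begin{equation}\label{taylor}
|r_t-N^{-1/2}g_t^TV|\le b_t:=M^2D_t/N+M\rho^t\qquad\mbox{on }\Omega_M,\quad 1\le t\le n.
\end{equation}
Constants may now depend on $M$. Call a predictable array $(y_t)_{t\le n}$ \emph{small} if $\|y_t\|_4\le K(N^{-1/2}+\rho^t)$. For such an array,
\begin{equation}\label{small}
\sum_t\|y_t\|_4\le KN^{1/2},\qquad\sum_t\|y_t\|_4^2\le K .
\end{equation}

Finally, let $F_{j,n_j}$ be the empirical distribution function of the true errors, and put
\[
Z_j(x)=\frac{N^{1/2}}{n_j}\sum_{t=1}^{n_j}\zeta_j(x,\varepsilon_{j,t}).
\]
The summands are centred and i.i.d. From $F_j(1-F_j)\le w(H_N)/\lambda_0^2$, (B.4) and (C.2), we get
\begin{equation}\label{zeta}
N^{1/2}\|F_{j,n_j}(x)-F_j(x)\|_2+\|\zeta_j(x,\varepsilon_{j,1})\|_2+\|Z_j(x)\|_2\le Kw(H_N(x))^a .
\end{equation}
The next lemma extends this bound to the residuals, outside the extreme tails.

\medskip\noindent{\bf Lemma 2.} {\it For large $N$ and every $x$ such that $w=w(H_N(x))$ satisfies $w^{1-a}\ge N^{-1/2}$,}
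\[
N^{1/2}\|I(\Omega_M)\{\hat F_j(x)-F_j(x)\}\|_2\le Kw^a .
\]

\noindent{\bf Proof.} Put $W(y)=w(H_N(xe^y))$. By (C.2), $|W'|\le KW^a$ almost everywhere, so $W^{1-a}$ is Lipschitz with constant $K$. Thus $W(y)^{1-a}\le w^{1-a}(1+KN^{1/2}|y|)$. Since $a\le1-a$,
\[
W(y)^a\le w^a(1+KN^{1/2}|y|).
\]
On $\Omega_M$, $|r_t|$ is bounded by the small array $d_t=MN^{-1/2}|g_t|+b_t$. Hence $n|\hat F(x)-F_n(x)|\le\sum_tI_t$ on $\Omega_M$, where $I_t$ indicates that $\varepsilon_t$ lies between $xe^{-d_t}$ and $xe^{d_t}$. The conditional mean of $I_t$ given the past is
\[
P_t=\int_{-d_t}^{d_t}|xe^y|f(xe^y)\,dy\le K\int_{-d_t}^{d_t}W(y)^a\,dy\le Kw^a(d_t+N^{1/2}d_t^2).
\]
By (\ref{small}), $\sum_t\|P_t\|_2\le KN^{1/2}w^a$. The martingale differences $I_t-P_t$ are orthogonal and $N^{1/2}w^a\ge1$, so
\[
\Bigl\|\sum_tI_t\Bigr\|_2\le\sum_t\|P_t\|_2+\Bigl(\sum_tEP_t\Bigr)^{1/2}\le KN^{1/2}w^a .
\]
Together with (\ref{zeta}), this proves the lemma.\eop

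The third lemma is a one-point form of the expansion of Berkes and Horv\'ath (2003). We prove it by the usual monotonicity argument for residuals (see Koul (2002)). At one point, no chaining is required.

\medskip\noindent{\bf Lemma 3.} {\it Let $x_N\to x$ be non-random, with $f_j$ continuous at $x$. For any random variables $S_N=O_p(1)$, which may depend on all the data,}
\[
N^{1/2}\{\hat F_j(x_Ne^{S_N/\sqrt N})-F_j(x_N)\}=Z_j(x_N)+xf_j(x)S_N+o_p(1).
\]

\noindent{\bf Proof.} The function $zf(z)$ is bounded, and continuous at $x$. Therefore $|F(x_Ne^y)-F(x_N)|\le K|y|$, and for every $\eta>0$ there is a constant $K_\eta$ such that
\[
|F(x_Ne^y)-F(x_N)-xf(x)y|\le\eta|y|+K_\eta y^2
\]
for all $y$ and all large $N$. For a small array $(y_t)$, put $Y_t=I(\varepsilon_t\le x_Ne^{y_t})-I(\varepsilon_t\le x_N)$. Its conditional mean given the past is $F(x_Ne^{y_t})-F(x_N)$. The sum of the conditionally centred $Y_t$ has variance at most $K\sum_tE|y_t|\le KN^{1/2}$. The last display and (\ref{small}) now give
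\begin{equation}\label{onearray}
\frac{N^{1/2}}n\sum_tY_t=xf(x)\frac{N^{1/2}}n\sum_ty_t+o_p(1).
\end{equation}

Fix $M$, $\eta\in(0,1)$ and a finite $\eta$-net of $\{(v,s):|v|\le M,\ |s|\le M\}$. To each point $(v,s)$ of the net attach the two small arrays
\[
y_t^\pm=N^{-1/2}\{g_t^Tv+s\pm\eta(1+|g_t|)\}\pm b_t .
\]
By the ergodic theorem and $\sum_tEb_t\le K$,
\[
\frac{N^{1/2}}n\sum_ty_t^\pm\stackrel p\longrightarrow\tau^Tv+s\pm\eta(1+E|g_1|).
\]
On $\Omega_M\cap\{|S_N|\le M\}$, some point of the net is within $\eta$ of $(V,S_N)$. For that point, (\ref{taylor}) gives $y_t^-\le r_t+N^{-1/2}S_N\le y_t^+$ for all $t$. The indicator $I(\varepsilon_t\le x_Ne^y)$ is monotone in $y$. Applying (\ref{onearray}) to the finitely many arrays, we obtain on this event
\[
\bigl|N^{1/2}\{\hat F(x_Ne^{S_N/\sqrt N})-F_n(x_N)\}-xf(x)(\tau^TV+S_N)\bigr|\le K\eta+o_p(1),
\]
with $K$ independent of $\eta$. As $\eta$ and $M$ are arbitrary, the left side is $o_p(1)$. The lemma follows from (\ref{euler}) and $x_Nf(x_N)\to xf(x)$.\eop

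\noindent{\bf Proof of Theorem 1.} Every subsequence has a further subsequence on which $\lambda_N$ converges, so we may assume that it converges. Let $H$ and $h$ be the limits of $H_N$ and $h_N$. For $0<u<1$, write $x_N=H_N^{-1}(u)$ and
\[
Q_N(u)=N^{1/2}\{\hat G_j(u)-G_j(u)\},\qquad
L_N(u)=Z_j(x_N)-\frac{f_j(x_N)}{h_N(x_N)}\bar Z(x_N),
\]
where $\bar Z=\sum_i\lambda_{iN}Z_i$. By (\ref{parts}), the $j$th coordinate of $N^{1/2}s_N$ is $-\int Q_NJ'$. Since $L_N=-\sum_i\lambda_{iN}c_{ijN}(x_N)Z_i(x_N)$, the $j$th coordinate of the sum in (\ref{main}) is $-\int L_NJ'$. To prove (\ref{main}), we show (i) that $Q_N-L_N$ is dominated, and (ii) that it tends to zero pointwise.

\medskip
(i) If $w(u)^{1-a}<N^{-1/2}$, then (\ref{crude}) gives $|Q_N(u)|\le KN^{1/2}w(u)\le Kw(u)^a$. Otherwise $N^{-1/2}\le w(u)^a$, and (\ref{count}) with $y=x_N$ gives
\[
|Q_N(u)|\le KN^{1/2}\sum_i|\hat F_i(x_N)-F_i(x_N)|+KN^{-1/2},
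\]
to which Lemma 2 applies. Using also (\ref{zeta}) and $|c_{ijN}|\le1/\lambda_0$, we have in both cases
\begin{equation}\label{dom}
\|I(\Omega_M)\{Q_N(u)-L_N(u)\}\|_2\le Kw(u)^a .
\end{equation}

(ii) The image of Lebesgue measure under $H^{-1}$ has density $h$. Hence, for almost every $u$, the point $x=H^{-1}(u)$ is nonzero, is a continuity point of all the $f_i$, and satisfies $h(x)>0$. Fix such a $u$. Then $x_N\to x$, because $H$ is strictly increasing near $x$. Take the Newton step
\[
S_N=-\frac{\bar Z(x_N)}{xh_N(x)}=O_p(1),\qquad y_N=x_Ne^{S_N/\sqrt N}.
\]
Averaging Lemma 3 over the samples gives
\[
N^{1/2}\{\hat H_N(y_N)-u\}=\bar Z(x_N)+xh_N(x)S_N+o_p(1)=o_p(1).
\]
Therefore, by (\ref{count}) with $y=y_N$ and by Lemma 3 again,
\[
Q_N(u)=N^{1/2}\{\hat F_j(y_N)-F_j(x_N)\}+o_p(1)=L_N(u)+o_p(1).
\]

For fixed $u$, (\ref{dom}) gives uniform integrability. So (ii) implies $E\{I(\Omega_M)|Q_N(u)-L_N(u)|\}\to0$ for almost every $u$. By (\ref{dom}), (C.1) and dominated convergence,
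\[
E\Bigl\{I(\Omega_M)\int_0^1|Q_N-L_N|\,|J'|\,du\Bigr\}\to0 .
\]
Letting $M\to\infty$ proves (\ref{main}).

It remains to apply the central limit theorem. We have
\[
\psi_{ijN}(z)=\int_0^1\zeta_i(x_N,z)\,c_{ijN}(x_N)\,J'(u)\,du .
\]
As a function of $z$, the integrand is centred and has $L^2(F_i)$ norm at most $Kw(u)^a|J'(u)|$. For $u$ as in (ii), it converges in $L^2(F_i)$. By Minkowski's inequality and dominated convergence, $\psi_{iN}$ is bounded in $L^2(F_i)$ and converges there to a centred function $\psi_i$. Thus $\Sigma_N$ has a limit $\Sigma$, and replacing $\psi_{iN}$ by $\psi_i$ changes the sum in (\ref{main}) by $o(1)$ in $L^2$. The central limit theorem for i.i.d.\ vectors, applied to each of the $k$ independent samples, gives $N^{1/2}s_N\stackrel d\to\mathcal N(0,\Sigma)$. Under the eigenvalue condition, $(A\Sigma_NA^T)^{-1/2}\to(A\Sigma A^T)^{-1/2}$, and (\ref{standardized}) follows.\eop

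\noindent{\bf Proof of Proposition 1.} The smoothness requirements are immediate, and (A.2) gives (C.1) for every $a>\frac12-\delta$. In case (b), take $a=\frac12$.

In case (a), take $a=\frac12-\frac1{2r}$. Fix $x\ne0$, drop the index $j$, and put $m=\min\{F(x),1-F(x)\}$ and $B=\sup_z|zf'(z)|$. Within distance $|x|/2$ of $x$ we have $|f'|\le2B/|x|$. So $f\ge f(x)/2$ within distance $|x|\min\{\frac12,f(x)/(4B)\}$ on both sides of $x$, and
\[
m\ge\min\Bigl\{\frac{|x|f(x)}4,\ \frac{|x|f(x)^2}{8B}\Bigr\}.
\]
Markov's inequality gives $|x|^rm\le K$. Consequently
\[
|x|f(x)\le K\{m+(|x|m)^{1/2}\}\le Km^a .
\]
Since $m\le2w(H_N(x))/\lambda_0^2$, this is (C.2).\eop

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Akritas, M. G. (1984). A simple proof for the Chernoff--Savage theorem. {\it Statist. Probab. Lett.} {\bf 2}, 39--44.
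\item Andreou, E. and Werker, B. J. M. (2015). Residual-based rank specification tests for AR--GARCH type models. {\it J. Econometrics} {\bf 185}, 305--331.
\item Andrews, B. (2012). Rank-based estimation for GARCH processes. {\it Econometric Theory} {\bf 28}, 1037--1064.
\item Berkes, I. and Horv\'ath, L. (2003). Limit results for the empirical process of squared residuals in GARCH models. {\it Stochastic Process. Appl.} {\bf 105}, 271--298.
\item Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. {\it J. Econometrics} {\bf 31}, 307--327.
\item Chandra, S. A. (2008). Testing the equality of error distributions from $k$ independent GARCH models. arXiv preprint, December 2008.
\item Chandra, S. A. and Taniguchi, M. (2003). Asymptotics of rank order statistics for ARCH residual empirical processes. {\it Stochastic Process. Appl.} {\bf 104}, 301--324.
\item Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. {\it Ann. Math. Statist.} {\bf 29}, 972--994.
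\item Denker, M. and R\"osler, U. (1985). Some contributions to Chernoff--Savage theorems. {\it Statist. Decisions} {\bf 3}, 49--76.
\item Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. {\it Econometrica} {\bf 50}, 987--1007.
\item Francq, C. and Zako\"ian, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. {\it Bernoulli} {\bf 10}, 605--637.
\item Francq, C. and Zako\"ian, J.-M. (2013). Optimal predictions of powers of conditionally heteroscedastic processes. {\it J. Roy. Statist. Soc. B} {\bf 75}, 345--367.
\item H\'ajek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. {\it Ann. Math. Statist.} {\bf 39}, 325--346.
\item Koul, H. L. (2002). {\it Weighted Empirical Processes in Dynamic Nonlinear Models}, 2nd ed. Springer, New York.
\item Koul, H. L. and Ling, S. (2006). Fitting an error distribution in some heteroscedastic time series models. {\it Ann. Statist.} {\bf 34}, 994--1012.
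\item Liu, H. and Mukherjee, K. (2020). R-estimators in GARCH models; asymptotics, applications and bootstrapping. arXiv:1912.07592.
\item Puri, M. L. (1964). Asymptotic efficiency of a class of $c$-sample tests. {\it Ann. Math. Statist.} {\bf 35}, 102--121.
\item Pyke, R. and Shorack, G. R. (1968). Weak convergence of a two-sample empirical process and a new approach to Chernoff--Savage theorems. {\it Ann. Math. Statist.} {\bf 39}, 755--771.
\end{list}

\end{document}
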